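# THE DOMAINS OF CONJUGATE CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Synopsis

The pairs of sets which occur as the domains of a closed convex function and of its conjugate are characterized in reflexive Banach spaces. Suppose that each set is the domain of some closed convex function and that one of them has a relative interior point. It is then necessary and sufficient that each set be invariant under translation by the barrier cone of the other. This criterion fails in every non-reflexive Banach space and, without the interior point, in every infinite-dimensional reflexive space. For arbitrary sets the missing condition is an inequality involving two conditional expectations.

## Introduction

This paper deals with the following question. A set $D$ is given in a Banach space and a set $\Gamma$ in its dual. When is there a closed convex function which is finite precisely on $D$ and whose conjugate is finite precisely on $\Gamma$? In that case we call $(D,\Gamma)$ a *conjugate pair*. The question is suggested by the work of A. Brøndsted [2]. Following W. Fenchel [6], he treats the domain as part of the function, and in his last section he describes the functions in a reflexive space for which both domains have relative interior points. Which sets occur is not determined there.

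Most earlier results lead from the function to the sets. R. T. Rockafellar ([14], [16] §13) recovered the closure and the interior of $\Gamma$ from the behaviour of the function at infinity, and the necessity of condition (B) below is implicit in his work. In Hilbert space the decomposition theorem of J. J. Moreau [13] shows that $D+\Gamma$ is the whole space. Constructions in the opposite direction, such as those of E. Ernst [4] and, for subdifferentials, of S. M. Moffat, W. M. Moursi and X. Wang [12], prescribe one set. We know of no earlier characterization of the pairs.

Section 1 lists the known results to be used, and Section 2 describes the sets which are domains of closed convex functions. In Section 3 we prove that, in reflexive spaces, $(D,\Gamma)$ is a conjugate pair if and only if two conditions hold. The first is

$$D+b(\Gamma)=D,\qquad \Gamma+b(D)=\Gamma, \tag{B}$$

where $b$ denotes the barrier cone. The second is that $D$ and $\Gamma$ be the domains of closed convex functions $g$ and $h$ whose conjugates satisfy

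$$\mathbb E\langle\boldsymbol\xi,\mathbf x\rangle\le \mathbb E\Big(g'(\boldsymbol\xi)+h'(\mathbf x)+\tfrac14\|\mathbb E(\mathbf x\mid\boldsymbol\xi)\|^2+\tfrac14\|\mathbb E(\boldsymbol\xi\mid\mathbf x)\|^2\Big) \tag{C}$$

for all random variables $(\mathbf x,\boldsymbol\xi)$ with finitely many values. The duality behind (C) is related to that for the barycentric transport costs of N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali [7], in which one conditional expectation occurs.

The general criterion still involves the choice of $g$ and $h$. The last two sections remove this choice in two cases. In Section 4 we show that (B) alone suffices for two domains of which one is closed or has a relative interior point. This settles the question for Brøndsted's class of functions and for all sets in finite dimensions, and it depends on reflexivity. In Section 5 the sets are linear subspaces, and (C) becomes an explicit inequality. We deduce that the two domains of a conjugate pair cannot both be small, and we determine the conjugate pairs of operator ranges in Hilbert space. An example shows that random variables with a bounded number of values do not suffice in the criterion.

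## 1. Convex functions in Banach spaces

Except in 4.3, $E_1$ and $E_2$ are real reflexive Banach spaces, each the dual of the other. Every statement therefore has a dual, obtained by interchanging the spaces.

A *closed convex function* is a lower semi-continuous convex function with values in $]-\infty,\infty]$, not identically $\infty$. Its domain and its conjugate are

$$D(f)=\{x\mid f(x)<\infty\},\qquad f'(\xi)=\sup_x\big(\langle\xi,x\rangle-f(x)\big).$$

A set of the form $D(f)$, with $f$ closed and convex, is called a *domain*. A pair $(D(f),D(f'))$ is called a *conjugate pair*.

For a non-empty set $M$, the function $\delta_M$ is $0$ on $M$ and $\infty$ elsewhere. The *barrier cone* $b(M)=D(\delta_M')$ consists of the functionals bounded above on $M$, and $M^\circ=\{\xi\mid\delta_M'(\xi)\le1\}$ is the polar. As in [2], the relative interior of $M$ is its interior in the smallest closed linear manifold containing $M$.

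A *disc* is a non-empty, bounded, closed, symmetric convex set $K$. Its gauge $\|\cdot\|_K$ is a closed convex function with conjugate $\delta_{K^\circ}$, and it makes the linear span of $K$ a Banach space. We write $|\xi|_K=\delta_K'(\xi)$.

The following results are known. The first three hold for any Banach space paired with its dual.

1.1. If $f$ is closed and convex, then so is $f'$, and $f''=f$. In particular $f$ has a continuous affine minorant ([2] 3.6, 3.7, 3.10).

1.2. A finite closed convex function on a Banach space is continuous ([2] 2.10).

1.3. If $f$ is convex with values in $]-\infty,\infty]$ and not identically $\infty$, and $k$ is finite, convex and continuous, then
$$(f+k)'(\xi)=\min_\eta\big(f'(\xi-\eta)+k'(\eta)\big)$$
(see [15]). We recall also that the conjugate of $a\|\cdot\|^2$, $a>0$, is $\|\cdot\|^2/4a$.

1.4. If the maximum of finitely many finite convex functions on a convex set is non-negative, then so is some convex combination of them [5].

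## 2. Domains

2.1. Theorem. *A set $D$ is a domain if and only if it is the union of an increasing sequence of non-empty closed convex sets $K_n$ with the following property. For all $n<k$ there is an $\varepsilon_{nk}\in\,]0,1]$ such that*
$$(1-\varepsilon_{nk})K_n+\varepsilon_{nk}K_k\subseteq K_{n+1}.$$

Proof. If $D=D(f)$ and $x_0\in D$, take $K_n=\{f\le f(x_0)+n\}$ and $\varepsilon_{nk}=1/(k-n)$.

Conversely, choose $a_k>0$ with $a_k\varepsilon_{nk}\ge2^k$ for all $n<k$. The closed convex hull of $\bigcup_k K_k\times[a_k,\infty[$ is the epigraph of a closed convex function $f\ge0$ which is finite on $D$. Let $f(x)<r$. Then $x$ is a limit of finite convex combinations
$$y=\sum\lambda_kx_k,\qquad x_k\in K_k,\qquad \sum\lambda_ka_k<r. \tag{1}$$
Fix $n$ with $2^n\ge r$, and put $\mu_k=\lambda_k/\varepsilon_{nk}$ for $k>n$. Then
$$\sum_{k>n}\lambda_k\le\sum_{k>n}\mu_k\le r2^{-n-1}\le\tfrac12 .$$
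Collecting the terms of (1) with $k\le n$ into a multiple of one point $z\in K_n$, we obtain
$$y=\Big(1-\sum_{k>n}\mu_k\Big)z+\sum_{k>n}\mu_k\big((1-\varepsilon_{nk})z+\varepsilon_{nk}x_k\big)\in K_{n+1}.$$
Hence $x\in K_{n+1}$, and $D(f)=D$.

In particular, non-empty convex sets which are closed or relatively open are domains. For a relatively open $D$ containing $0$, take $K_n=\frac n{n+1}\overline D$.

The next two statements are included for completeness, and no novelty is claimed for them (for the first cf. [4]).

2.2. *In $\mathbb R^d$ the domains are the non-empty convex $F_\sigma$ sets.*

Proof. Necessity follows from 2.1. Conversely, such a set $D$ is an increasing union of compact convex sets $K_k$. Define $f$ as above, with $a_k=k(1+\max_{K_k}\|x\|)$, and let $f(x)<r$. By Carathéodory's theorem the sums (1) approximating $x$ can be taken with $d+2$ terms. Along a subsequence, each term either has a fixed index $k$, with $\lambda_k$ and $x_k$ converging, or has an index tending to $\infty$. In the second case $\lambda_k(1+\|x_k\|)\le r/k\to0$. Thus $x$ is a convex combination of points of $D$.

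2.3. (i) *The linear span of a domain containing $0$ is spanned by a disc.*

(ii) *Let $K$ be a disc, and let $g$ be a closed convex function with bounded level sets such that $0\in D(g)\subseteq\operatorname{span}K$. Then $g\ge\gamma\|\cdot\|_K-c$ for some $\gamma,c>0$.*

Proof. (i) Let $0\in D(f)$. The set $T=\{x\mid\|x\|\le1,\ f(x)\le f(0)+1\}$ is convex and weakly compact, and it contains a positive multiple of each point of $D(f)$. So $\operatorname{conv}(T\cup-T)$ is a disc with the same span as $D(f)$.

(ii) Put $T=\{g\le g(0)+1\}$. The disc $\operatorname{conv}(T\cup-T)$ lies in $\operatorname{span}K$, so the closed graph theorem gives $T\subseteq mK$ for some $m>0$. By convexity, $g(x)\ge g(0)+\|x\|_K/2m$ whenever $\|x\|_K>2m$. On $2mK$ the function $g$ is bounded below by 1.1.

## 3. Conjugate pairs

Translations of $D$ and of $\Gamma$, and multiplication of either set by a positive number, preserve conjugate pairs ([2] 4.1). They also preserve (B).

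3.1. *Every conjugate pair satisfies* (B).

Proof. If $D=D(f)$, then $f'(\xi+\eta)\le f'(\xi)+\delta_D'(\eta)$. This gives the second identity, and the first is its dual.

3.2. *If $(D,\Gamma_0)$ is a conjugate pair and $\Gamma$ is a domain containing $\Gamma_0$, then $(D,\Gamma+b(D))$ is a conjugate pair.*

Proof. Let $f$ and $h$ be closed convex functions with $D(f)=D$, $D(f')=\Gamma_0$ and $D(h)=\Gamma$. After adding $\|\cdot\|^2$ to $h$, we may assume that $k=h'$ is finite, hence continuous. The function $F=\max(f,k)$ is closed and convex with domain $D$. Since $F'\le h$, the set $D(F')$ contains $\Gamma$, and by 3.1 it contains $\Gamma+b(D)$.

Conversely, let $c=F'(\xi)<\infty$. By 1.4 there is a $\lambda\in[0,1]$ such that
$$\lambda f(x)+(1-\lambda)k(x)\ge\langle\xi,x\rangle-c\qquad\text{for }x\in D.$$
Let $f_\lambda$ equal $\lambda f$ on $D$ and $\infty$ elsewhere. By 1.3, $\xi\in D(f_\lambda')+(1-\lambda)\Gamma$. For $\lambda>0$ this set is $\lambda\Gamma_0+(1-\lambda)\Gamma\subseteq\Gamma$, and for $\lambda=0$ it is $b(D)+\Gamma$.

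The following theorem shows that two domains satisfying (B) can fail to be a conjugate pair only by being too small.

3.3. Theorem. *Let $D$ and $\Gamma$ be domains satisfying* (B). *If there is a conjugate pair $(D_0,\Gamma_0)$ with $D_0\subseteq D$ and $\Gamma_0\subseteq\Gamma$, then $(D,\Gamma)$ is a conjugate pair.*

Proof. We may assume that $0\in\Gamma_0$. Then $b(D_0)\subseteq\Gamma_0$ by 3.1. Put $\Gamma_1=\Gamma+b(D_0)$. By 3.2, $(D_0,\Gamma_1)$ is a conjugate pair.

Since $b(\Gamma_1)\subseteq b(\Gamma)$, we have $D+b(\Gamma_1)=D$. The dual of 3.2 therefore shows that $(D,\Gamma_1)$ is a conjugate pair, and so is $(D,\frac12\Gamma_1)$. Now
$$\tfrac12\Gamma_1\subseteq\tfrac12\Gamma+\tfrac12\Gamma_0\subseteq\Gamma .$$
A last application of 3.2 yields the conjugate pair $(D,\Gamma+b(D))=(D,\Gamma)$.

It remains to decide when two sets contain a conjugate pair. We do this by asking for simultaneous lower bounds on $f$ and $f'$. If a quadratic error is allowed, that problem can be replaced by a convex one.

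A *random pair* is a random variable $(\mathbf x,\boldsymbol\xi)$ taking finitely many values in $E_1\times E_2$. Closed convex functions $g$ on $E_1$ and $h$ on $E_2$ are called *compatible* if (C) holds for every random pair.

3.4. Theorem. *Let $g$ on $E_1$ and $h$ on $E_2$ be closed convex functions, and consider the following statements.*

a) *There is a closed convex $f$ with $g\le f+\frac16\|\cdot\|^2$ and $h\le f'+\frac16\|\cdot\|^2$.*

b) *There are mappings $t:D(h')\to E_1$ and $\tau:D(g')\to E_2$ such that, for all $x\in D(h')$ and $\xi\in D(g')$,*
$$\langle\xi,x\rangle-\langle\tau(\xi),x\rangle-\langle\xi,t(x)\rangle+\|t(x)\|^2+\|\tau(\xi)\|^2\le g'(\xi)+h'(x). \tag{2}$$

c) *$g$ and $h$ are compatible.*

d) *There is a closed convex $f$ with $g\le f+\frac12\|\cdot\|^2$ and $h\le f'+\frac12\|\cdot\|^2$.*

*Then* a) $\Rightarrow$ b) $\Leftrightarrow$ c) $\Rightarrow$ d).

Proof. a) $\Rightarrow$ b). Taking conjugates and using 1.3, we find $t=t(x)$ and $\tau=\tau(\xi)$ with
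$$f(x-t)+\tfrac32\|t\|^2\le h'(x),\qquad f'(\xi-\tau)+\tfrac32\|\tau\|^2\le g'(\xi).$$
Add these inequalities. Since $\langle\xi-\tau,x-t\rangle\le f(x-t)+f'(\xi-\tau)$ and $|\langle\tau,t\rangle|\le\frac12\|t\|^2+\frac12\|\tau\|^2$, we obtain (2).

b) $\Leftrightarrow$ c). Denote the left side of (2) minus the right side by $\varphi_{x,\xi}(t,\tau)$. This is a convex and weakly lower semi-continuous function of $(t(x),\tau(\xi))$. In (C) only random pairs with values in $D(h')\times D(g')$ matter. For such a pair,
$$\mathbb E\langle\tau(\boldsymbol\xi),\mathbf x\rangle=\mathbb E\langle\tau(\boldsymbol\xi),\mathbb E(\mathbf x\mid\boldsymbol\xi)\rangle,\qquad 
\mathbb E\langle\boldsymbol\xi,t(\mathbf x)\rangle=\mathbb E\langle\mathbb E(\boldsymbol\xi\mid\mathbf x),t(\mathbf x)\rangle .$$
Minimizing over each value of $t$ and $\tau$ separately, we see that (C) says exactly
$$\inf_{t,\tau}\ \mathbb E\,\varphi_{\mathbf x,\boldsymbol\xi}(t,\tau)\le0. \tag{3}$$
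Hence b) implies c).

Assume c), and let $\varepsilon>0$. Any finitely many of the inequalities $\varphi_{x,\xi}\le\varepsilon$ have a common solution $(t,\tau)$. Otherwise, by 1.4, a convex combination of the $\varphi_{x,\xi}$ would be at least $\varepsilon$ everywhere, and its coefficients would define a random pair violating (3).

Fix $x_0\in D(h')$ and $\xi_0\in D(g')$. Because of the quadratic terms, $\varphi_{x,\xi_0}\le1$ confines $t(x)$ to a ball depending only on $x$. Likewise $\varphi_{x_0,\xi}\le1$ confines $\tau(\xi)$ to a ball depending only on $\xi$. The product of all these balls, each with its weak topology, is compact. In this product the sets $\{\varphi_{x,\xi}\le\varepsilon\}$, $0<\varepsilon\le1$, are closed. They have the finite intersection property, since the confining inequalities can be added to any finite system. A common point of these sets satisfies (2).

b) $\Rightarrow$ d). From (2) and the estimate for $\langle\tau,t\rangle$ we get
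$$\langle\xi-\tau(\xi),x-t(x)\rangle\le\big(g'(\xi)-\tfrac12\|\tau(\xi)\|^2\big)+\big(h'(x)-\tfrac12\|t(x)\|^2\big).$$
Define
$$f(y)=\sup_{\xi\in D(g')}\Big(\langle\xi-\tau(\xi),y\rangle-g'(\xi)+\tfrac12\|\tau(\xi)\|^2\Big).$$
Then $f(x-t(x))\le h'(x)-\frac12\|t(x)\|^2$ for $x\in D(h')$. In particular $f$ is not identically $\infty$, so it is a closed convex function. Further,
$$f(y)+\tfrac12\|y\|^2\ge\sup_\xi\big(\langle\xi,y\rangle-g'(\xi)\big)=g(y).$$
For $\eta\in E_2$ and $x\in D(h')$ we have
$$f'(\eta)\ge\langle\eta,x-t(x)\rangle-h'(x)+\tfrac12\|t(x)\|^2\ge\langle\eta,x\rangle-h'(x)-\tfrac12\|\eta\|^2 .$$
Taking the supremum over $x$ gives $f'+\frac12\|\cdot\|^2\ge h$.

We can now state the general criterion.

3.5. Theorem. *Two sets $D\subseteq E_1$ and $\Gamma\subseteq E_2$ form a conjugate pair if and only if they satisfy* (B) *and are the domains of two compatible closed convex functions. These functions can then be chosen with everywhere finite conjugates.*

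Proof. Let $D=D(f)$ and $\Gamma=D(f')$. Then (B) holds by 3.1. The functions $f+\frac16\|\cdot\|^2$ and $f'+\frac16\|\cdot\|^2$ have domains $D$ and $\Gamma$ and finite conjugates, and they are compatible by 3.4.

Conversely, let $g$ and $h$ be compatible, with domains $D$ and $\Gamma$. The function $f$ in 3.4 d) satisfies $D(f)\subseteq D$ and $D(f')\subseteq\Gamma$. If (B) holds, 3.3 applies.

Remark to 3.5. Compatibility is preserved when $g$ and $h$ are decreased. Thus the condition asks that each of the two sets carry a sufficiently small closed convex function.

## 4. Domains with relative interior points

4.1. Theorem. *Let $D\subseteq E_1$ and $\Gamma\subseteq E_2$ be domains, at least one of which is closed or has a non-empty relative interior. Then $(D,\Gamma)$ is a conjugate pair if and only if* (B) *holds.*

Proof. Only the sufficiency remains to be shown. By symmetry we may assume that $D$ has the stated property. We may also assume that $0\in\Gamma$, so that $b(D)\subseteq\Gamma$.

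If $D$ is closed, put $C=D$. Otherwise translate a relative interior point of $D$ to $0$, and put $C=\frac12\overline D$. In both cases $C$ is a closed convex subset of $D$ with $b(C)=b(D)$. The function $\delta_C$ gives the conjugate pair $(C,b(D))$, and 3.3 applies.

The class $\mathfrak C_1$ of [2] 5.3 consists of the closed convex functions for which both domains have relative interior points. So 2.1 and 4.1 determine all pairs of sets arising from that class. In finite dimensions every non-empty convex set has a relative interior point, and 2.2 gives

4.2. Theorem. *Two subsets $D$ and $\Gamma$ of $\mathbb R^d$ form a conjugate pair if and only if they are non-empty convex $F_\sigma$ sets satisfying* (B).

Remark to 4.2. The criterion is sensitive to boundary points. In the plane, the closed negative quadrant forms a conjugate pair with the half-plane $\{x_1>0\}$ and with its closure, but not with $\{x_1>0\}\cup\{0\}$.

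Next we show that 4.1 characterizes reflexivity.

4.3. Theorem. *Let $E$ be a non-reflexive Banach space, paired with its dual $E'$. There are a domain $D\subseteq E$ and a weak\* closed convex cone $\Gamma\subseteq E'$, both with interior points, which satisfy* (B) *but do not form a conjugate pair.*

Proof. Choose $\beta\in E'$ and $e\in E$ with $\beta(e)=1$. The kernel of $\beta$ is not reflexive. By James's theorem [10] it carries a functional $\alpha$ of norm one which does not attain its norm. Extend $\alpha$ to $E$ by $\alpha(e)=1$, and let $Q$ be the closed unit ball of $\ker\beta$ translated by $e$. Then $\beta=1$ and $\alpha>0$ on $Q$, while $\inf_Q\alpha=0$. The cone $P=\{sq\mid s\ge0,\ q\in Q\}$ is closed and convex. Put
$$N=\ker\alpha\cap\ker\beta,\qquad D=\{\alpha>0\}\cup N,\qquad\Gamma=P^\circ .$$

The set $D$ is the domain of $\sup_{s\in\mathbb R}(2s\beta-s^2\alpha)$, and $-\beta$ is an interior point of $\Gamma$. We have $b(D)=\{-s\alpha\mid s\ge0\}\subseteq\Gamma$. Also $b(\Gamma)=P$, and $\alpha>0$ on $P\setminus\{0\}$. Hence (B) holds.

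Suppose that $D=D(f)$ and $\Gamma=D(f')$ for a closed convex $f$. From $f=f''$ it follows that $f(x+p)\le f(x)$ for $p\in P$. By 1.2, $f$ is bounded above by some $c$ on a neighbourhood of $0$ in $N$. Choose $z,w\in E$ with
$$\alpha(z)=\beta(w)=0,\qquad\beta(z)=\alpha(w)=1,$$
and choose $q_n\in Q$ with $\alpha(q_n)\to0$. The points $y_n=z+\alpha(q_n)w-q_n$ form a bounded sequence in $N$. So for a sufficiently small $s>0$ and all $n$,
$$f\big(sz+s\alpha(q_n)w\big)=f(sy_n+sq_n)\le f(sy_n)\le c .$$
Lower semi-continuity gives $f(sz)\le c$, although $sz\notin D$. This is a contradiction.

## 5. Pairs of subspaces

By 2.3 (i), the linear subspaces which are domains are exactly the spans of discs. In this section $K\subseteq E_1$ and $L\subseteq E_2$ are discs, with spans $X$ and $Y$.

5.1. Theorem. *The following statements are equivalent.*

a) *$(X,Y)$ is a conjugate pair.*

b) *There is a conjugate pair $(D_0,\Gamma_0)$ with $0\in D_0\subseteq X$ and $0\in\Gamma_0\subseteq Y$.*

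c) *There are a constant $c$ and mappings $t:L^\circ\to E_1$, $\tau:K^\circ\to E_2$, bounded in norm by $c$, such that*
$$|\langle\xi,x\rangle-\langle\tau(\xi),x\rangle-\langle\xi,t(x)\rangle|\le c\qquad\text{for }x\in L^\circ,\ \xi\in K^\circ .$$

d) *There is a constant $c$ such that every random pair with values in $L^\circ\times K^\circ$ satisfies*
$$\mathbb E\langle\boldsymbol\xi,\mathbf x\rangle\le c\,\Big(1+\mathbb E\|\mathbb E(\mathbf x\mid\boldsymbol\xi)\|+\mathbb E\|\mathbb E(\boldsymbol\xi\mid\mathbf x)\|\Big).$$

Proof. Clearly a) implies b). Taking expectations shows that c) implies d).

b) $\Rightarrow$ c). By 2.3 (ii), statement 3.4 a) holds with $g=\gamma\|\cdot\|_K-c_0$ and $h=\gamma\|\cdot\|_L-c_0$ for suitable $\gamma,c_0>0$. Hence there are mappings $t$ on $\gamma L^\circ$ and $\tau$ on $\gamma K^\circ$ satisfying (2) with right side $2c_0$. The mappings $x\mapsto-t(-x)$ and $\xi\mapsto-\tau(-\xi)$ satisfy the same inequality. Averaging, we may therefore assume that $t$ and $\tau$ are odd.

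Now $\xi=0$ gives $\|t(x)\|^2\le2c_0$, and $x=0$ gives $\|\tau(\xi)\|^2\le2c_0$. Applying (2) to both $x$ and $-x$, we get
$$|\langle\xi,x\rangle-\langle\tau(\xi),x\rangle-\langle\xi,t(x)\rangle|\le2c_0 .$$
The mappings $\gamma^{-1}t(\gamma\,\cdot)$ and $\gamma^{-1}\tau(\gamma\,\cdot)$ then satisfy c).

d) $\Rightarrow$ a). Since $cs\le\frac14s^2+c^2$, the functions $\|\cdot\|_K-c_1$ and $\|\cdot\|_L-c_1$ are compatible for large $c_1$. By 3.4 there is a conjugate pair $(D_0,\Gamma_0)$ with $D_0\subseteq X$ and $\Gamma_0\subseteq Y$. By 3.1,
$$b(X)\subseteq b(D_0)\subseteq\Gamma_0-\Gamma_0\subseteq Y,$$
and dually $b(Y)\subseteq X$. So $(X,Y)$ satisfies (B), and 3.3 applies.

Apply d) to constant random pairs. By homogeneity and the boundedness of $L$, we obtain a necessary condition: for some $c$,
$$|\langle\xi,x\rangle|\le c\,\big(|\xi|_K\|x\|+\|\xi\|\,|x|_L\big)\qquad\text{for all }x\in E_1,\ \xi\in E_2. \tag{U}$$

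5.2. *If $E_1$ is infinite-dimensional, there are subspaces $X$ and $Y$ which are domains and satisfy* (B), *but do not form a conjugate pair.*

Proof. Let $(x_n)$ be a normalized basic sequence with closed span $N$, and let $(\xi_n)$ be a bounded sequence in $E_2$ biorthogonal to it. Let $K$ be the smallest disc containing all $x_n/n$. Let $L$ be the smallest disc containing all $\xi_n/n$ and the unit ball of $N^\perp$. Then $b(X)=N^\perp\subseteq Y$ and $b(Y)=\{0\}$, so (B) holds. But $|\xi_n|_K=|x_n|_L=1/n$ and $\langle\xi_n,x_n\rangle=1$, so (U) fails.

The next theorem says that the two domains cannot both be small. The perturbation argument is modelled on T. Kato's treatment of strictly singular operators [11].

5.3. Theorem. *Let $f$ be a closed convex function on $E_1$. Then the affine hull of $D(f)$ contains a closed linear manifold of infinite dimension, or the affine hull of $D(f')$ has finite codimension.*

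Proof. We may assume that both domains contain $0$. Let $X$ and $Y$ be their spans. By 2.3 (i) and 5.1, statement 5.1 c) holds, say with $c\ge1$. Suppose that $Y$ has infinite codimension.

Then $L^\circ\cap N$ is unbounded for each closed subspace $N$ of finite codimension. For if it were bounded, the Hahn–Banach theorem would show that each $\xi\in E_2$ agrees on $N$ with a functional dominated by a multiple of $|\cdot|_L$, that is, with an element of $Y$. This would give $Y+N^\perp=E_2$.

Mazur's construction ([1] §1.5) therefore yields a basic sequence $z_n\in L^\circ$, with basis constant at most $2$, such that $\|z_n\|\ge2^{n+3}c$. For a finite sum $z=\sum s_nz_n$ we have $|s_n|\,\|z_n\|\le4\|z\|$, whence $c\sum|s_n|\le\frac12\|z\|$. Put
$$Wz=\sum s_n\big(z_n-t(z_n)\big).$$
Then $\|Wz-z\|\le\frac12\|z\|$, so the linear mapping $W$ is injective. For $\xi\in K^\circ$,
$$|\langle\xi,Wz\rangle|\le|\langle\tau(\xi),z\rangle|+c\sum|s_n|\le\big(c+\tfrac12\big)\|z\|\le(2c+1)\|Wz\| .$$
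Thus $\|y\|_K\le(2c+1)\|y\|$ on the range of $W$. By lower semi-continuity the same holds on the closure of the range, which is therefore an infinite-dimensional closed subspace contained in $X$.

Remark to 5.3. The result is sharp: if $X$ contains a closed subspace $M$, then $(X,M^\perp)$ is a conjugate pair by 3.3. As an application, let $f$ be a closed convex function on $L_p[0,1]$, $1<p<\infty$, which is finite only at bounded functions. Closed subspaces of $L_p[0,1]$ consisting of bounded functions are finite-dimensional [8]. Hence the affine hull of $D(f')$ has finite codimension.

In Hilbert space the range of a bounded operator is also the range of a positive one. For such subspaces (U) is sufficient. The step b) $\Rightarrow$ c) below is an instance of the known splitting of bilinear forms with a two-term Hilbertian bound (see M. ElMursi [3] and T. P. Hytönen [9]). We include a proof.

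5.4. Theorem. *Let $A$ and $B$ be bounded positive operators in a real Hilbert space $H$, with ranges $X$ and $Y$. The following statements are equivalent.*

a) *$(X,Y)$ is a conjugate pair.*

b) *$|\langle\xi,x\rangle|\le c\,(\|A\xi\|\,\|x\|+\|\xi\|\,\|Bx\|)$ for some $c$ and all $x,\xi\in H$.*

c) *$AS+TB=I$ for some bounded operators $S$ and $T$.*

d) *There is a closed subspace $M$ with $M\subseteq X$ and $M^\perp\subseteq Y$.*

Proof. Take for $K$ and $L$ the images of the unit ball under $A$ and $B$. Then b) is (U), so a) implies b). Since $(M,M^\perp)$ is a conjugate pair, d) implies a) by 5.1.

b) $\Rightarrow$ c). We claim that every operator $Z$ of finite rank satisfies
$$|\operatorname{tr}Z|\le c\,(\|ZA\|_1+\|BZ\|_1), \tag{4}$$
where $\|\cdot\|_1$ is the trace norm. Granting this, extend the functional $(ZA,BZ)\mapsto\operatorname{tr}Z$ to all pairs of trace class operators by the Hahn–Banach theorem. We obtain bounded $S,T$ with $\operatorname{tr}Z=\operatorname{tr}(ZAS)+\operatorname{tr}(TBZ)$ for all such $Z$, which is c).

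In proving (4) we may assume $A$ and $B$ invertible, since b) persists for $A+\varepsilon I$ and $B+\varepsilon I$. Each basis $(x_k)$ of the range $V$ of $Z$ determines vectors $\xi_k$ with $Z=\sum\langle\xi_k,\cdot\rangle x_k$. The singular value decomposition of $ZA$ provides a basis for which
$$\sum\|x_k\|^2=\sum\|A\xi_k\|^2=\|ZA\|_1 .$$
Give $V$ the inner product making this basis orthonormal. The two sums have the same values for every other orthonormal basis. Hence $\sum\|x_k\|\,\|A\xi_k\|\le\|ZA\|_1$ for every orthonormal basis and, by rescaling, for every orthogonal one.

In the same way $BZ$ provides a second inner product on $V$, whose orthogonal bases satisfy $\sum\|Bx_k\|\,\|\xi_k\|\le\|BZ\|_1$. Choose a basis orthogonal for both inner products, and apply b) to each term of $\operatorname{tr}Z=\sum\langle\xi_k,x_k\rangle$. This proves (4).

c) $\Rightarrow$ d). Choose $\varepsilon>0$ with $\varepsilon\|T\|<1$, and let $P$ be the spectral projection of $B$ for $[0,\varepsilon]$. The operator $I-TBP$ is invertible, so
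$$M=(I-TBP)PH=(I-TB)PH=ASPH$$
is a closed subspace contained in $X$. If $\xi\in M^\perp$, then $P(\xi-BT^*\xi)=0$. The kernel of $P$ lies in $Y$, and hence $\xi\in Y$.

We end with two examples in Hilbert space. They show that for general subspaces 5.4 d) is not necessary and (U) is not sufficient.

5.5. *There is a conjugate pair of subspaces $(X,Y)$ of $\ell_2$ such that no closed subspace $M$ satisfies $M\subseteq X$ and $M^\perp\subseteq Y$.*

Proof. Take the domains of
$$f(x)=\tfrac12\Big(\sum_k k^{-1/4}|x_k|\Big)^2,\qquad f'(\xi)=\tfrac12\Big(\sup_k k^{1/4}|\xi_k|\Big)^2 .$$
Suppose that $M$ exists, and let $P=(p_{jk})$ be the orthogonal projection onto it. The closed graph theorem, applied to $P$ and to $I-P$, gives a constant $c$ with
$$\sum_k k^{-1/4}|(Px)_k|\le c\|x\|,\qquad 1-p_{kk}\le ck^{-1/4}.$$
For $x=(\pm1,\dots,\pm1,0,\dots)$ with $n$ signs, we have $\sum_{k\le n}k^{-1/4}x_k(Px)_k\le c\sqrt n$. Averaging over the signs gives $\sum_{k\le n}k^{-1/4}p_{kk}\le c\sqrt n$. This is impossible for large $n$, because $p_{kk}\to1$.

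5.6. Theorem. *There are discs $K$ and $L$ in a separable Hilbert space whose spans do not form a conjugate pair, although for every $n$ the inequality* 5.1 d) *holds, with $c=2\sqrt n$, for all random pairs in $L^\circ\times K^\circ$ taking at most $n$ values. In particular* (U) *holds.*

Proof. Let $H=\ell_2\oplus\ell_2$, and let $Q$ be the closed unit ball of $\ell_2$ with its weak topology. Define $A$ on $\ell_2$ by $Am=(m_i/i)_i$. Enumerate the non-constant monomials in the coordinates $m_1,m_2,\dots$ as $\psi_1,\psi_2,\dots$, and let $m_{i(j)}$ be a variable occurring in $\psi_j$. For $m\in Q$ put
$$\Psi(m)=\Big(\frac{2^{-j}}{i(j)}\,\psi_j(m)\Big)_j,\qquad\Phi(m)=(m,\Psi(m))\in H.$$
Then $\|\Psi(m)\|\le\|Am\|$, and $\Phi$ is weakly continuous. So the operator $J\mu=\int\Phi\,d\mu$, defined on the signed Radon measures on $Q$, is weak\*-to-weak continuous, and it maps the unit ball onto a disc $K$. Let $L$ be the image of the unit ball of $H$ under $A\oplus I$. Its span $Y$ has infinite codimension, and
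$$|(m,y)|_L^2=\|Am\|^2+\|y\|^2 .$$

a) *$(X,Y)$ is not a conjugate pair.*

By the Stone–Weierstrass theorem, the kernel of $J$ consists of the measures concentrated at $0$. Thus $J$ maps the Banach space of measures without mass at $0$ bijectively onto $X$. Suppose that $X$ contained an infinite-dimensional closed subspace. On it $J^{-1}$ would be bounded, by the closed graph theorem. An orthonormal sequence in that subspace would then be the image under $J$ of a weakly null sequence of measures. But a weakly compact operator on an $L_1$-space maps weakly null sequences to norm null sequences (the Dunford–Pettis theorem, [1] §5.4). So there is no such subspace, and a) follows from 5.3.

b) *Every $x\in H$ can be written $x=a+u$ with $\|a\|_K\le\|x\|$ and $\|u\|\le2|x|_L$.*

For $x=(m,y)$ take $a=\|m\|\,\Phi(m/\|m\|)$, or $a=0$ if $m=0$. Then $a\in\|m\|K$ and $\|x-a\|\le\|y\|+\|Am\|$, which proves b).

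Now let $(\mathbf x,\boldsymbol\xi)$ take at most $n$ values in $L^\circ\times K^\circ$, and let $V$ be the span of the values of $\mathbf x$. Choose an orthonormal basis $(e_i)$ of $V$ which is also orthogonal for the Hilbertian norm $|\cdot|_L$. Decompose $e_i=a_i+u_i$ according to b), and define linear mappings on $V$ by $Se_i=a_i$ and $Te_i=u_i$. By the Cauchy–Schwarz inequality,
$$\|Sx\|_K\le\sqrt n\,\|x\|,\qquad\|Tx\|\le2\sqrt n\,|x|_L\qquad\text{for }x\in V.$$
Since $S+T$ is the identity on $V$,
$$\begin{aligned}
\mathbb E\langle\boldsymbol\xi,\mathbf x\rangle
&=\mathbb E\big\langle\boldsymbol\xi,S\,\mathbb E(\mathbf x\mid\boldsymbol\xi)\big\rangle+\mathbb E\big\langle\mathbb E(\boldsymbol\xi\mid\mathbf x),T\mathbf x\big\rangle\\
&\le\sqrt n\;\mathbb E\|\mathbb E(\mathbf x\mid\boldsymbol\xi)\|+2\sqrt n\;\mathbb E\|\mathbb E(\boldsymbol\xi\mid\mathbf x)\| .
\end{aligned}$$
This completes the proof.
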